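\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}

\title{Short Proofs for Arrival-Intensity Control\\
of a Single-Server Queue in Heavy Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the main theorems of Xie and Yin on
discounted arrival-intensity control of a single-server queue with impatient
customers. As in their work, service times have finite variance, abandonment
is asymptotically linear, and the limiting running cost is $C^2$, has positive
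second derivative and decreases to zero. We first construct the bounded,
decreasing, convex solution of the Hamilton--Jacobi--Bellman (HJB) equation.
The ratio $-Q''/Q'$ solves a Riccati equation, and the construction amounts to
keeping it in a fixed interval. We then show that the resulting feedback,
suitably capped, is asymptotically optimal among feedback sequences that have
bounded relative arrival intensities and converge locally uniformly to a
nonnegative, locally Lipschitz limit. This step is Dynkin's formula for a
compactly supported function. It needs no diffusion limit theorem and no
moment estimate.
\end{abstract}

\noindent\textbf{Keywords:} arrival-intensity control, offered waiting time,
HJB equation, Riccati equation, generator comparison.

\noindent\textbf{MSC Classification:} (Primary) 60K25, 93E20; (Secondary) 90B22.

\section{Introduction}

The subject of this paper is a queueing control problem (QCP) posed by Xie and
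Yin \cite{XY}. A manager observes the offered waiting time of a heavily loaded
server and adjusts the arrival intensity. Admitting less traffic lowers the
running cost but leaves the server idle more often, and idleness is penalized.
There are two main results in \cite{XY}. The HJB equation of the associated
diffusion control problem (DCP) has a bounded, decreasing, convex classical
solution, and the feedback derived from it is asymptotically optimal for the
QCP. We reprove both in full, without using any result of \cite{XY}.

\subsection{Motivation}

The Hamiltonian of the DCP has infinite slope at $Q'=0$, and the desired
solution approaches this singularity as $x\to\infty$. In \cite{XY} the
solution is found by shooting on $Q''(0)$, and trial solutions can run into
the singularity. Handling them takes an extension of the Hamiltonian, a
comparison lemma, a lemma excluding tangential contact, separate lemmas for
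small and large parameters, and an analysis of the critical trajectory.
Asymptotic optimality is then deduced from the weak convergence theorem and
the moment bounds of Lee and Weerasinghe \cite{LW}. Our aim is to remove all
of these steps.

\subsection{Contributions}

First, we shoot in the variable $z=-Q''/Q'$ and keep it in an explicit
interval $[0,k]$. The lower bound on $z$ gives convexity. The upper bound
gives $|Q'(x)|\ge pe^{-kx}$, where $p$ is the idleness penalty, so the
singularity is never met. The function $Q$ is then given by a formula whose
terms are visibly nonnegative.

Second, we compare costs directly in the $n$th queue. The offered waiting time
jumps only upward, so its generator applied to a compactly supported function
involves the model data only on a compact set. There the hypotheses give
uniform convergence. A single truncation supplies the test functions for both
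the lower and the upper bound.

Finally, the argument needs fewer hypotheses than \cite{XY}
(Remark~\ref{rem:hyp}). It also covers running costs that depend on $n$,
whereas the upper bound in \cite{XY} is written out for costs independent of
$n$.

\subsection{Literature Review}

The model is due to \cite{LW}. The control problem, its reduction by the
Legendre--Fenchel transform, and the capped feedback used below come from
\cite{XY}, which contains the only earlier proof of these theorems known to
us. Our verification argument is the standard one, also used there. Convex
conjugates appear earlier in drift control, for instance in \cite{AHS}.

In the theory of differential equations, the search for a positive decreasing
solution on a half-line is known as Kneser's problem; see Hartman and Wintner
\cite{HW}. The Riccati substitution is classical, and our connectedness
argument is the simplest case of Wa\.zewski's principle \cite{Waz}; see
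\cite{Har} for both.

In queueing theory, the closest work in method is that of Huang and Gurvich
\cite{HG}, who compare the generator of the $M/GI/1+GI$ workload with a
diffusion generator in steady state. Optimality gaps are obtained from HJB
solutions in \cite{AG} and, by Taylor expansion of discounted Bellman
equations, in \cite{BGH}. The treatment of idleness as a boundary term
$f'(0)$ can be seen in \cite{BS}. These works seek quantitative error bounds.
We seek only limits, so a continuous second derivative is enough. Our
truncation is the familiar composition with a convex function that underlies
Kato's inequality \cite{Kato}. What we add to these tools is the trapping
interval for $-Q''/Q'$ and the choice of test functions for this problem.

\subsection{Organization}

Section~\ref{sec:model} describes the queue. Section~\ref{sec:dcp} states the
results for the DCP, and Section~\ref{sec:ao} those for the QCP.
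Section~\ref{sec:concl} concludes. The proofs are in Appendices
\ref{app:hjb}--\ref{app:ao}.

\medskip
\noindent\textbf{Notation.} We write $s^+=\max\{s,0\}$ and
$s\wedge t=\min\{s,t\}$. The constants $\alpha,\theta,p,\sigma>0$ are fixed
throughout, and
\[
 a:=\sigma^2/2,\qquad k:=\sqrt{(\alpha+\theta)/a}.
\]

\section{Stochastic Model}\label{sec:model}

\subsection{A Sequence of Queueing Systems}

In the $n$th system, service times are distributed as $v/n$, where $v\ge0$,
$\E v=1$ and $\E v^2=\sigma^2<\infty$. Patience times have distribution
function $F_n$. The service and patience times of an arriving customer are
independent of each other and of the past. The customer adds work only if the
patience time exceeds the offered waiting time found on arrival.

Let $\hat V_n$ be $\sqrt n$ times the offered waiting time, with
$\hat V_n(0)=x_n$. Under a feedback $u_n:[0,\infty)\to\R$, customers arrive
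with intensity $n-\sqrt n\,u_n(\hat V_n(t-))$. Thus $\hat V_n$ decreases at
speed $\sqrt n$ while positive, and from state $y$ it jumps up by an
independent copy of $v/\sqrt n$ at rate $n\rho_n(y)$, where
\begin{equation}\label{eq:rho}
 \rho_n(y):=\bigl(1-u_n(y)/\sqrt n\bigr)\bigl(1-F_n(y/\sqrt n)\bigr).
\end{equation}
The scaled idle time is
$\hat L_n(t):=\sqrt n\int_0^t\mathbf 1_{\{\hat V_n(s)=0\}}\,ds$.

\begin{assumption}\label{ass:model}
We have $x_n\to x\ge0$, and $\sqrt n\,F_n(y/\sqrt n)\to\theta y$ locally
uniformly in $y\ge0$.
\end{assumption}

We call $\{u_n\}$ \emph{admissible with limit $u$} if the $u_n$ are Borel,
$0\le 1-u_n/\sqrt n\le\Lambda$ for some constant $\Lambda$, and $u_n\to u$
locally uniformly, where $u:[0,\infty)\to[0,\infty)$ is locally Lipschitz.
The $u_n$ themselves may take negative values.

\subsection{QCP Formulation}

The cost of a feedback $u_n$ is
\[
 J_n(x_n,u_n):=\E\int_0^\infty e^{-\alpha t}
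 \bigl(C_n(u_n(\hat V_n(t)))\,dt+p\,d\hat L_n(t)\bigr)\in[0,\infty].
\]

\begin{assumption}\label{ass:cost}
The continuous functions $C_n:\R\to[0,\infty)$ converge locally uniformly to a
function $\bar C$. Its restriction $C$ to $[0,\infty)$ is $C^2$ and strictly
decreasing, with $C''>0$ and $C(\infty)=0$.
\end{assumption}

\begin{remark}\label{rem:hyp}
In \cite{XY} it is further assumed that the $u_n$ are locally Lipschitz and
obey two growth conditions, that $1-u_n/\sqrt n$ is bounded away from zero,
and that the $C_n$ obey a polynomial bound. We use none of this. Hence
Theorems \ref{thm:hjb}--\ref{thm:ao} below contain Theorems 2, 4, 5 and 6 of
\cite{XY}, respectively.
\end{remark}

\section{Diffusion Control Problem (DCP)}\label{sec:dcp}

\subsection{Problem Formulation}

An admissible control system consists of a filtered probability space with a
Brownian motion $W$, an adapted measurable process $u(t)\ge0$ with locally
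integrable paths, and continuous adapted processes $X\ge0$ and $L$ such that
\begin{equation}\label{eq:sde}
 X(t)=x+\sigma W(t)-\int_0^t\bigl(u(s)+\theta X(s)\bigr)ds+L(t).
\end{equation}
Here $L(0)=0$, and $L$ is nondecreasing and increases only when $X=0$. The
cost and the value function are
\[
 J(x,u):=\E\int_0^\infty e^{-\alpha t}\bigl(C(u(t))\,dt+p\,dL(t)\bigr),
 \qquad V(x):=\inf J(x,u),
\]
the infimum being over all admissible systems.

Every locally Lipschitz feedback $u:[0,\infty)\to[0,\infty)$ defines such a
system through $u(t)=u(X(t))$, and we again write $J(x,u)$ for its cost.
Indeed, reflected equations with Lipschitz coefficients have unique strong
solutions \cite{Tan}, which gives a solution up to explosion. Since the drift
is nonpositive, $X(t)\le x+2\sigma\sup_{s\le t}|W(s)|$, so there is no
explosion. For such a feedback we set
\[
 \cL_uf(y):=af''(y)-\bigl(u(y)+\theta y\bigr)f'(y)-\alpha f(y).
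\]

\subsection{Analysis of the HJB Equation}

The HJB equation of the DCP is
\begin{equation}\label{eq:hjb}
 \inf_{u\ge0}\bigl\{aQ''(x)-uQ'(x)+C(u)-\theta xQ'(x)-\alpha Q(x)\bigr\}=0,
 \qquad Q'(0)=-p.
\end{equation}

\begin{theorem}\label{thm:hjb}
Let $C$ be as in Assumption~\ref{ass:cost}. There is a bounded
$Q\in C^2[0,\infty)$ such that
\begin{enumerate}
\item[(i)] $Q$ is positive, strictly decreasing and strictly convex;
\item[(ii)] $-p\le Q'(x)\le-pe^{-kx}<0$ for all $x\ge0$;
\item[(iii)] $Q$ solves \eqref{eq:hjb} on $[0,\infty)$;
\item[(iv)] $Q(\infty)=0$ and $|Q'|\le kQ$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hjb}. It uses the transform
\[
 H(w):=\min_{u\ge0}\{C(u)+uw\}>0,\qquad w>0,
\]
which is $-F(-w)$ in the notation of \cite{XY}. Since $C$ is decreasing and
bounded below and $C''>0$, the derivative $C'$ is a $C^1$ diffeomorphism of
$[0,\infty)$ onto $[C'(0),0)$. The minimizer is therefore
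\[
 U(w):=(C')^{-1}\bigl(\max\{-w,C'(0)\}\bigr)\ge0,
\]
and it is locally Lipschitz on $(0,\infty)$. By minimality,
$H(w_2)-H(w_1)$ lies between $(w_2-w_1)U(w_2)$ and $(w_2-w_1)U(w_1)$, so
$H'=U$. Also $H(0+)=\inf C=0$. When $w:=-Q'$ is positive, the differential
equation in \eqref{eq:hjb} reads
\begin{equation}\label{eq:hjb2}
 \alpha Q=aQ''+H(w)+\theta xw.
\end{equation}

\subsection{Optimal Solution of the DCP}\label{sec:ver}

The candidate control is the nonnegative, locally Lipschitz feedback
\[
 u^*(x):=U\bigl(-Q'(x)\bigr).
\]
By \eqref{eq:hjb2}, the convexity of $Q$ and the identity
$H(w)=C(u^*)+u^*w$,
\begin{equation}\label{eq:ustar}
 \cL_{u^*}Q+C(u^*)=0,\qquad C(u^*)\le\alpha Q.
\end{equation}

\begin{theorem}\label{thm:ver}
Let $C$ be as in Assumption~\ref{ass:cost}. Then $V(x)=Q(x)=J(x,u^*)$ for all
$x\ge0$. Moreover, $Q$ is the only bounded $C^2$ solution of \eqref{eq:hjb}
whose derivative is bounded and negative.
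\end{theorem}

The proof is in Appendix~\ref{app:ver}. By uniqueness, our $Q$ and $u^*$ are
those of \cite{XY}.

\section{Asymptotic Optimality}\label{sec:ao}

The two theorems of this section are proved in Appendix~\ref{app:ao}.

\begin{theorem}[Asymptotic lower bound]\label{thm:lb}
Under Assumptions \ref{ass:model} and \ref{ass:cost}, if $\{u_n\}$ is
admissible with limit $u$, then
\[
 \liminf_{n\to\infty}J_n(x_n,u_n)\ge J(x,u)\ge V(x).
\]
\end{theorem}

To attain the bound, take any $\kappa_n\in[0,\sqrt n]$ with
\begin{equation}\label{eq:kappa}
 \kappa_n\to\infty,\qquad \kappa_n/\sqrt n\to0,\qquad
 \sup_{[0,\kappa_n]}|C_n-C|\to0,
\end{equation}
and put $u_n^*:=u^*\wedge\kappa_n$. For example, $\kappa_n$ may be the largest
integer $m\in[0,n^{1/4}]$ with $m\sup_{[0,m]}|C_n-C|\le1$. The sequence
$\{u_n^*\}$ is admissible with limit $u^*$. For large $n$ it also meets the
further conditions on controls in \cite{XY}, because $u_n^*$ is locally
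Lipschitz and $0\le u_n^*\le\kappa_n=o(\sqrt n)$.

\begin{theorem}[Asymptotic optimality]\label{thm:ao}
Under Assumptions \ref{ass:model} and \ref{ass:cost},
\[
 \lim_{n\to\infty}J_n(x_n,u_n^*)=J(x,u^*)=V(x).
\]
Hence $\{u_n^*\}$ is asymptotically optimal among admissible sequences.
\end{theorem}

\section{Conclusions}\label{sec:concl}

The bound $0<Q''\le k|Q'|$ drives both parts of the argument. It keeps the HJB
equation away from its singularity. After one integration it gives
$|Q'|\le kQ$, which allows $Q$ to be truncated at a small cost and used as a
test function for the queue. The method gives convergence of costs. We make no
claim about its rate, and we neither use nor reprove convergence of the
processes.

\appendix

\section{Proof of Theorem~\ref{thm:hjb}}\label{app:hjb}

For $s\in\R$, consider the system
\begin{equation}\label{eq:ric}
 w'=-zw,\qquad z'=z^2-k^2+\frac{U(w)+\theta x}{a}\,z,\qquad
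 w(0)=p,\quad z(0)=s.
\end{equation}
Its right-hand side is locally Lipschitz on $\{w>0\}$. So it has a unique
maximal solution there, which depends continuously on $s$. Since
$U(w)+\theta x\ge0$,
\[
 z'<0\ \text{ where } z=0,\qquad z'>0\ \text{ where } z>k.
\]
Thus $z$ stays negative once it is negative, and stays above $k$ once it is
above $k$.

Let $S_-$ be the set of $s$ for which $z$ is somewhere negative, and $S_+$ the
set for which $z$ somewhere exceeds $k$. We have just seen that these sets are
disjoint. They are open by continuous dependence, and they contain
$(-\infty,0)$ and $(k,\infty)$, respectively. As $\R$ is connected, some $s$
lies in neither. For this $s$,
\[
 0\le z\le k,\qquad\text{and hence}\qquad pe^{-kx}\le w\le p.
\]
On bounded intervals the solution therefore stays in a compact subset of
$\{w>0\}$, so it exists on $[0,\infty)$. Moreover $z>0$, since a zero of $z$
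would be followed by negative values.

Now define $Q$ by
\begin{equation}\label{eq:Q}
 \alpha Q:=azw+H(w)+\theta xw>0.
\end{equation}
Using $H'=U$, \eqref{eq:ric} and $ak^2=\alpha+\theta$, we get
\[
 \alpha Q'=w\bigl[az'-az^2-(U(w)+\theta x)z+\theta\bigr]=-\alpha w.
\]
So $Q'=-w$ and $Q''=zw>0$, and \eqref{eq:Q} is exactly \eqref{eq:hjb2}. This
proves (i)--(iii), and $Q$ is bounded because $0<Q\le Q(0)$.

For (iv), note that $w$ decreases and $Q$ has a finite limit, so
$xw(x)\le2\bigl(Q(x/2)-Q(x)\bigr)\to0$. Then every term on the right of
\eqref{eq:Q} tends to zero, and $Q(\infty)=0$. Integrating $Q''\le-kQ'$ over
$[x,\infty)$ gives $|Q'|\le kQ$. \qed

\section{Proof of Theorem~\ref{thm:ver}}\label{app:ver}

Let $Q$ be any bounded $C^2$ solution of \eqref{eq:hjb} with $w=-Q'$ bounded
and positive, and take any admissible system. Apply It\^o's formula to
$e^{-\alpha t}Q(X(t))$ and use \eqref{eq:hjb2} and $Q'(0)=-p$. The stochastic
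integral has mean zero because $Q'$ is bounded, so
\begin{multline*}
 \E\int_0^Te^{-\alpha t}\bigl(C(u(t))\,dt+p\,dL(t)\bigr)
 =Q(x)-e^{-\alpha T}\,\E Q(X(T))\\
 +\E\int_0^Te^{-\alpha t}
 \bigl[C(u(t))+u(t)w(X(t))-H(w(X(t)))\bigr]dt.
\end{multline*}
The bracket is nonnegative, and it vanishes for the locally Lipschitz feedback
$u^*=U(w)$. Letting $T\to\infty$ gives $J(x,u)\ge Q(x)=J(x,u^*)$. Thus $Q=V$,
which also proves uniqueness. \qed

\section{Proofs from Section~\ref{sec:ao}}\label{app:ao}

Call $f\in C^2[0,\infty)$ a \emph{test function} if it has compact support and
$f'(0)=-p$.

\begin{lemma}\label{lem:dynkin}
Under Assumptions \ref{ass:model} and \ref{ass:cost}, if $\{u_n\}$ is
admissible with limit $u$ and $f$ is a test function, then
\[
 J_n(x_n,u_n)=f(x)+\E\int_0^\infty e^{-\alpha t}
 \bigl[\cL_uf+C_n(u_n)\bigr](\hat V_n(t))\,dt+o(1).
\]
\end{lemma}

\begin{proof}
Between jumps, $df(\hat V_n)=-\sqrt n\,f'(\hat V_n)\,dt-p\,d\hat L_n$; the two
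terms cancel when $\hat V_n=0$. In expectation, the sum of the jumps of
$e^{-\alpha t}f(\hat V_n(t))$ may be replaced by its compensator
\cite[Ch.~VIII]{Bre}, because $f$ and the jump rate are bounded. This gives
Dynkin's formula
\begin{equation}\label{eq:dynkin}
 p\,\E\int_0^\infty e^{-\alpha t}d\hat L_n(t)
 =f(x_n)+\E\int_0^\infty e^{-\alpha t}(G_nf-\alpha f)(\hat V_n(t))\,dt,
\end{equation}
where
\[
 G_nf(y):=-\sqrt n\,f'(y)+n\rho_n(y)\,\E\bigl[f(y+v/\sqrt n)-f(y)\bigr].
\]
It suffices to show that $G_nf-\alpha f\to\cL_uf$ uniformly on $[0,\infty)$,
and then to add the running cost to both sides of \eqref{eq:dynkin}.

Choose $K$ with $f=0$ on $[K,\infty)$. Both functions vanish on $[K,\infty)$,
since $v\ge0$. Let $\omega$ be the modulus of continuity of $f''$, which is
bounded and satisfies $\omega(0+)=0$. By Taylor's formula, $\E v=1$ and
$\E v^2=2a$,
\[
 G_nf=-\sqrt n\,(1-\rho_n)f'+\rho_n\,(af''+r_n),\qquad
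 |r_n|\le\tfrac12\E\bigl[v^2\omega(v/\sqrt n)\bigr].
\]
The last bound tends to zero by dominated convergence. Finally, by
\eqref{eq:rho},
\[
 \sqrt n\,\bigl(1-\rho_n(y)\bigr)
 =u_n(y)+\Bigl(1-\frac{u_n(y)}{\sqrt n}\Bigr)\sqrt n\,F_n(y/\sqrt n)
 \longrightarrow u(y)+\theta y
\]
uniformly on $[0,K]$. In particular $\rho_n\to1$ uniformly there.
\end{proof}

Test functions come from a smooth version of the truncation $(g-2\eps)^+$.
Let
\[
 \eta(s):=\int_1^3(s-r)^+\bigl(1-|r-2|\bigr)\,dr,\qquad
 \eta_\eps(s):=\eps\,\eta(s/\eps).
\]
Then $\eta_\eps\in C^2(\R)$ equals $0$ for $s\le\eps$ and $s-2\eps$ for
$s\ge3\eps$, and
\begin{equation}\label{eq:eta}
 0\le\eta_\eps''\le1/\eps,\qquad
 0\le s\eta_\eps'(s)-\eta_\eps(s)\le2\eps,\qquad
 0\le\eta_\eps'\le1.
\end{equation}

\begin{lemma}\label{lem:trunc}
Let $u\ge0$ be a locally Lipschitz feedback and $0<K\le\infty$. Suppose that
$g\in C^2[0,K)$ is positive, $\cL_ug+C(u)=0$, $g'(0)=-p$, and $g(y)\to0$ as
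$y\uparrow K$. For $0<\eps<g(0)/3$, let $f_\eps=\eta_\eps(g)$ on $[0,K)$ and
$f_\eps=0$ elsewhere. Then $f_\eps$ is a test function. On $[0,K)$ we have
$f_\eps\to g$ as $\eps\to0$, and
\begin{equation}\label{eq:chain}
 \cL_uf_\eps+C(u)=a\eta_\eps''(g)\,(g')^2
 +\alpha\bigl(g\eta_\eps'(g)-\eta_\eps(g)\bigr)
 +\bigl(1-\eta_\eps'(g)\bigr)C(u)\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The function $f_\eps$ vanishes near $K$, and it equals $g-2\eps$ wherever
$g\ge3\eps$, in particular near $0$. The identity is the chain rule combined
with $ag''-(u+\theta y)g'=\alpha g-C(u)$. Each of its three terms is
nonnegative by \eqref{eq:eta}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb}}

Fix a finite $K>x$. Let $g_K\in C^2[0,K]$ solve the linear problem
\[
 \cL_ug_K+C(u)=0,\qquad g_K'(0)=-p,\qquad g_K(K)=0.
\]
To obtain it, take any solution of the equation with slope $-p$ at $0$ and add
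a multiple of $\phi$, where $\cL_u\phi=0$, $\phi(0)=1$ and $\phi'(0)=0$. This
is possible because $\phi(K)\ne0$. Indeed, with $B'=(u+\theta y)/a$ we have
$(e^{-B}\phi')'=(\alpha/a)e^{-B}\phi$, so $\phi$ increases.

Let $X$ solve \eqref{eq:sde} with the feedback $u$ and $X(0)=y<K$, and let
$\tau_K$ be its hitting time of $K$. It\^o's formula gives
\[
 g_K(y)=\E\int_0^{\tau_K}e^{-\alpha t}
 \bigl(C(u(X(t)))\,dt+p\,dL(t)\bigr)>0.
\]
By monotone convergence, $g_K(x)\uparrow J(x,u)$ as $K\to\infty$.

Apply Lemma~\ref{lem:trunc} to $g_K$. On $[0,K)$, \eqref{eq:chain} gives
\[
 \cL_uf_\eps+C_n(u_n)\ge C_n(u_n)-C(u),
\]
and the right side tends to zero uniformly there by
Assumption~\ref{ass:cost}. On $[K,\infty)$ the left side equals
$C_n(u_n)\ge0$. Lemma~\ref{lem:dynkin} therefore yields
$\liminf_nJ_n(x_n,u_n)\ge f_\eps(x)$. Let $\eps\to0$ and then $K\to\infty$.
The inequality $J(x,u)\ge V(x)$ holds by the definition of $V$. \qed

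\subsection{Proof of Theorem~\ref{thm:ao}}

By Theorem~\ref{thm:hjb} and \eqref{eq:ustar}, Lemma~\ref{lem:trunc} applies
with $g=Q$, $u=u^*$ and $K=\infty$. The middle term of \eqref{eq:chain} is at
most $2\alpha\eps$. The other two vanish unless $Q<3\eps$, and in that case
$|Q'|\le3k\eps$ and $C(u^*)\le3\alpha\eps$. Hence, on all of $[0,\infty)$,
\[
 \cL_{u^*}f_\eps+C(u^*)\le(9ak^2+5\alpha)\,\eps.
\]
Moreover, since $C(u^*\wedge\kappa_n)\le C(u^*)+C(\kappa_n)$,
\[
 C_n(u_n^*)-C(u^*)\le C(\kappa_n)+\sup_{[0,\kappa_n]}|C_n-C|,
\]
and the right side tends to zero by \eqref{eq:kappa}. Lemma~\ref{lem:dynkin}
now gives
\[
 \limsup_{n\to\infty}J_n(x_n,u_n^*)\le f_\eps(x)+(9ak^2+5\alpha)\,\eps/\alpha .
\]
As $\eps\to0$ the right side tends to $Q(x)$, which equals $J(x,u^*)=V(x)$ by
Theorem~\ref{thm:ver}. Theorem~\ref{thm:lb} supplies the matching lower
bound. \qed

\end{document}
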